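# How Well Can One Content Placement Serve Peak and Off-Peak Traffic? Limits for Helper-Dominated HetNets with Idling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When helpers without users are idle, the best content placement in a heterogeneous network (HetNet) depends on the user density, which may change faster than caches can be refilled. We study how close one fixed placement can come to the optimal successful offloading probability at every density in a range with peak-to-off-peak ratio $R$. We use the interference-limited Poisson model of Liu and Yang without approximating the set of active helpers. We assume a fixed threshold, Zipf exponent $0\le\delta<1$, a sufficiently sparse macro tier, and densities at which the number of files worth storing lies between one cache and the whole catalog. Let $\eta=(1-\delta)/(2-\delta)$. For large catalogs, the best independent probabilistic caching loses a factor $\Theta(R^{\eta^2})$. The best of all stationary placements loses $\Theta((\log R)^{\eta})$ if the path-loss exponent $\alpha$ exceeds $4-2\delta$, and $\Theta(\log R)$ if $2<\alpha<4-2\delta$. On the boundary $\alpha=4-2\delta$, our bounds match only for $\delta=0$.

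## I. Introduction

Helpers are small base stations (BSs) that have caches but no backhaul, and they take traffic from macro BSs (MBSs). If a helper transmits only when it has a user, the placement also controls the interference: each additional stored file attracts users, who activate helpers.

Liu and Yang [1], [2] optimized the probabilistic caching of [3] in a HetNet with such idling. One of their reasons for modeling idling is that traffic varies between peak and off-peak hours, and they show that their optimized caching probabilities change with the user density [1, Corollary 3]. Each of their solutions, however, is designed for a single density. This raises the question of how much is lost when the same caches must serve the whole day.

In [4] and [5], caching probabilities were also optimized for on-off BSs at a given user density. In [6], the design was made robust to uncertain popularity. In [7] and [8], spatially correlated placements were shown to improve on independent caching by keeping copies of a file apart. For device-to-device networks with known parameters, scaling laws were derived in [9] under the protocol model and in [10] under the physical model. The exponent $\eta$ appears in [9], as does the message that central coordination is unnecessary for the optimal scaling. To our knowledge, no earlier work bounds the loss of a fixed placement over a range of user densities.

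We obtain the following results for $\delta<1$, under conditions on the load range and the sparsity of the macro tier that are stated in Section II.

- For large catalogs, every independent placement, including those of [1], loses a factor $\Omega(R^{\eta^2})$ at some density. This is tight, although independent placement is order-optimal when the density is known.
- Coordination reduces the loss to $O(\log R)$. If $\alpha>4-2\delta$, confining less popular files to larger and sparser clusters of helpers reduces it to $O((\log R)^\eta)$.
- For $\alpha\ne4-2\delta$, no stationary placement improves these orders, even if it knows the positions of all BSs.

## II. System Model

We follow [1]. MBSs, helpers and users form independent homogeneous Poisson processes with densities $\lambda_1$, $\lambda_2$ and $\lambda_u$. We choose the unit of area so that $\lambda_2=1$, and call $u=\lambda_u/\lambda_2$ the *load*. Each user independently requests file $f\in\{1,\dots,N_f\}$ with probability $p_f\propto f^{-\delta}$, where $0\le\delta<1$. A helper stores at most $N_c$ files, and an MBS can deliver every file.

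Let $P_{12}$ and $B_{12}$ be the MBS-to-helper ratios of transmit power and association bias. Let $\alpha>2$, and put $s=(P_{12}B_{12})^{1/\alpha}$. A user whose nearest helper with the requested file is at distance $r$ associates with that helper, unless an MBS lies within distance $sr$. MBSs always transmit. A helper transmits if and only if it has an associated user.

Noise is neglected. If the typical user at the origin is served by the helper at $x_0$, its signal-to-interference ratio is

$$
\mathrm{SIR}=\frac{h_{x_0}|x_0|^{-\alpha}}{\sum_{\text{active helpers }x\ne x_0}h_x|x|^{-\alpha}+P_{12}\sum_{\text{MBSs }y}h_y|y|^{-\alpha}}.
$$

The gains are independent with unit mean. They are exponential for helpers and gamma distributed for the multi-antenna MBSs. The user *succeeds* if it associates with a helper and $\mathrm{SIR}>\gamma_0$. The probability of this event is the successful offloading probability $P_{\rm off}$.

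A *placement* $\Pi$ is any random assignment of caches that is jointly stationary with the BS processes and independent of the users, requests and fading. It may depend on all BS positions, use network-wide randomness, and leave caches empty. It is *independent* if the caches are i.i.d. and independent of the BS positions. In that case $q_f$ denotes the probability of storing file $f$, and the joint law of the files within a cache is arbitrary. All policies in [1] are independent.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $\alpha$, $\delta$ and $\gamma_0$. The letters $c$ and $C$ denote such constants, and $\log$ is the natural logarithm.

Call files $(j-1)N_c+1,\dots,jN_c$ the $j$th *bundle*, and let $w$ be the total popularity of the first bundle. Since $m^{1-\delta}\le\sum_{f\le m}f^{-\delta}\le m^{1-\delta}/(1-\delta)$, every set $S$ of files and every bundle $j$ satisfy

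$$
\sum_{f\in S}p_f\lesssim w\left(\frac{|S|}{N_c}\right)^{1-\delta},\qquad \sum_{f\in\text{bundle }j}p_f\gtrsim wj^{-\delta}. \tag{1}
$$

We index the load by its *scale* $k$, defined by

$$
u=\frac{1}{w\,k^{2-\delta}}, \tag{2}
$$

and write $P_{\rm off}(\Pi,k)$. Proposition 1 will show that it is order-optimal to store about $k$ bundles in the network. The scale ranges from $k_{\min}$ at peak time to $k_{\max}$ at off-peak time. The ratio of the two loads is $R=(k_{\max}/k_{\min})^{2-\delta}$, and we take $R\ge3$.

The strength of the macro tier is measured by $\zeta=(\lambda_1/\lambda_2)(1+P_{12}+P_{12}B_{12})^{2/\alpha}$. Throughout, we assume

$$
1\le k_{\min},\qquad k_{\max}\le N_f/N_c,\qquad \zeta k_{\max}\log R\le1. \tag{A1}
$$

For the result on independent placements we also assume

$$
k_{\min}^{1-\delta}\ge R^8,\qquad \zeta k_{\max}\le R^{-7}. \tag{A2}
$$

For any fixed peak and off-peak loads, both conditions hold once $N_f/N_c$ is large enough and $\zeta$ is small enough relative to the catalog size.

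## III. Optimal Placement for a Range of Loads

Let $P^*(k)=\sup_\Pi P_{\rm off}(\Pi,k)$ be the optimum when the load is known. We measure a fixed placement by its worst loss against this benchmark.

$$
\textit{Problem 1:}\qquad \inf_\Pi\ \rho(\Pi),\qquad \rho(\Pi)=\sup_{k_{\min}\le k\le k_{\max}}\frac{P^*(k)}{P_{\rm off}(\Pi,k)}.
$$

Let $\rho_{\rm all}$ be the infimum over all placements and $\rho_{\rm ind}$ the infimum over independent ones. Recall that $\eta=(1-\delta)/(2-\delta)$.

We first identify the benchmark, which is the counterpart in this model of the scaling law in [9]. Let $\mathsf U_K$ be the independent placement in which each helper stores one of the first $K$ bundles, chosen uniformly.

**Proposition 1.** *Under (A1), $P^*(k)\asymp wk^{1-\delta}$ for $k\in[k_{\min},k_{\max}]$. This order is attained by $\mathsf U_K$ for any integer $K\in[k/2,k]$.*

*Proof:* See Appendix A.

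Thus, at a fixed threshold and a known load, coordination gains at most a constant factor. This changes when the load varies.

*1) Independent placements*

**Proposition 2.** *Under (A1) and (A2), $\rho_{\rm ind}\asymp R^{\eta^2}$.*

*Proof:* See Appendix B.

Good off-peak performance requires many stored files. An independent placement scatters them everywhere, so at peak time their users activate helpers near almost every other user.

*2) Coordinated placements*

A first remedy is to draw a power of two $K$ at random and use $\mathsf U_K$ in the whole network. This is the classify-and-randomly-select method of competitive analysis [11], and it loses $O(\log R)$. To do better, one location must be served well at many different loads.

We construct a *multilevel placement* for this purpose. Put

$$
L=\lceil\log_2R\rceil+2,\qquad \theta=\frac1{20L},\qquad t(k)=c_1\theta^{1/(2-\delta)}k,
$$

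where $c_1\le1$ is a small constant.

1. The *levels* are the integers $i\ge1$ with $t(k_{\min})/2<2^i\le t(k_{\max})$. There are at most $L$ of them. Level $i$ owns the $2^{i-1}$ bundles with indices in $(2^{i-1},2^i]$.
2. For each level $i$, take a square grid with cells of area $2^i/\theta$, shifted uniformly and independently of everything else. The concentric square of area $2^i$ in each cell is a *site* of level $i$.
3. A helper that lies in a site of exactly one level stores an independently and uniformly chosen bundle of that level. All other helpers are empty.

**Proposition 3.** *Under (A1), $\rho_{\rm all}\lesssim\log R$. If $\alpha>4-2\delta$, choosing between the multilevel placement and $\mathsf U_1$ by one fair coin gives $\rho(\Pi)\lesssim(\log R)^\eta$.*

*Proof:* See Appendix C.

The condition on $\alpha$ has a simple interpretation. The users of level $i$ have density proportional to $2^{i(1-\delta)}$, and the helpers they activate are typically at squared distance proportional to $2^i$ or more. Their interference therefore scales as $2^{i(2-\delta-\alpha/2)}$. The less popular levels contribute a convergent series exactly when $\alpha>4-2\delta$.

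*3) A limit for all placements*

**Proposition 4.** *Under (A1), every placement $\Pi$ satisfies*

$$
\rho(\Pi)\gtrsim\begin{cases}(\log R)^{\eta},&\alpha>4-2\delta,\\ (\log R)^{2\eta},&\alpha=4-2\delta,\\ \log R,&\alpha<4-2\delta.\end{cases}
$$

*Proof:* See Appendix D.

Combining Propositions 2–4 gives the main result.

**Corollary 1.** *Let $\sigma=\eta$ if $\alpha>4-2\delta$. Let $\sigma=1$ if $\alpha<4-2\delta$ or $(\alpha,\delta)=(4,0)$. In these cases, under (A1),*

$$
\rho_{\rm all}\asymp(\log R)^\sigma.
$$

*If (A2) also holds, then $\rho_{\rm ind}/\rho_{\rm all}\asymp R^{\eta^2}/(\log R)^\sigma$.*

The last ratio states, up to constants, how far the worst-case guarantee of probabilistic caching can be improved by changing the placement. The result also extends to a completely unknown load.

**Corollary 2.** *Let $N=N_f/N_c\ge3$ and $2\zeta N\log N\le1$. In the cases of Corollary 1, the optimal worst-case loss over all $u\in(0,\infty)$ is $\asymp(\log N)^\sigma$.*

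*Proof:* Corollary 1 with $[k_{\min},k_{\max}]=[1,N]$ gives the lower bound and a matching placement on that range. Adding users only adds interferers, so $P_{\rm off}$ is nondecreasing in $k$. For $k>N$, the guarantee therefore persists, because $P^*\le1\lesssim wN^{1-\delta}$. For $k<1$, we have $P^*(k)\le P^*(1)\lesssim w$, while $P_{\rm off}(\mathsf U_1,k)\gtrsim w$ by Lemma 2 in Appendix A. Mixing the placement equally with $\mathsf U_1$ covers these loads. ∎

## IV. Numerical Values and Scope

The table evaluates the proved orders for three popularity laws.

| $\delta$ | Critical $\alpha$ | $\rho_{\rm ind}$ | $\rho_{\rm all}$ below critical $\alpha$ | $\rho_{\rm all}$ above critical $\alpha$ |
|---|---|---|---|---|
| 0 | 4 | $R^{1/4}$ | $\log R$ | $(\log R)^{1/2}$ |
| 0.5 | 3 | $R^{1/9}$ | $\log R$ | $(\log R)^{1/3}$ |
| 0.8 | 2.4 | $R^{1/36}$ | $\log R$ | $(\log R)^{1/6}$ |

For the value $\alpha=3.7$ used in [1], the transition occurs at $\delta=0.15$.

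These are order results. We have not optimized the constants, and we claim no gain at moderate $R$. The default setting of [1] has $\zeta\approx0.95$ and does not satisfy (A1). Our results concern much denser helper deployments, in which the helpers themselves are the main source of interference.

## V. Conclusion

We studied the cost of keeping one placement over a range of loads in a HetNet with helper idling, Zipf exponent below one and a sparse macro tier. For large catalogs, the cost is polynomial in $R$ under independent caching. The optimal cost over all placements is logarithmic for $\alpha<4-2\delta$ and sublogarithmic for $\alpha>4-2\delta$. For $\alpha=4-2\delta$ with $\delta>0$, we have only shown that it lies between the orders $(\log R)^{2\eta}$ and $\log R$.

## Appendix A: Proof of Proposition 1

The following notation is used in all appendices. Put $\nu=\alpha/2$. The *area* of a link of length $r$ is $\pi r^2$, and $D_a$ is the disc of area $a$ centered at the origin. An *$f$-helper* is a helper that stores $f$. The one nearest to the origin is $x_f$, and $a_f=\pi|x_f|^2$, with $a_f=\infty$ if there is none. A helper is *busy* if it has a user other than the typical user. For the Campbell and Mecke formulas, see [12].

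Let $H(a)=\sum_fp_f\mathbf 1\{a_f\le a\}$, and let $n(a)$ be the Poisson number of helpers in $D_a$. By (1) and Jensen's inequality, for $a\ge1$,

$$
H(a)\lesssim w\,n(a)^{1-\delta},\qquad \mathbb EH(a)\le\big(\mathbb EH(a)^2\big)^{1/2}\lesssim wa^{1-\delta}. \tag{3}
$$

Given everything except the fading, a link of length $r$ with interfering helpers at distances $d_1,d_2,\dots$ succeeds with probability at most

$$
\prod_i\big(1+\gamma_0(r/d_i)^\alpha\big)^{-1}. \tag{4}
$$

The first lemma is a spatial packing argument of the kind used in [9] and [13].

**Lemma 1.** *For every placement and $A>0$, the probability of succeeding over a link of area larger than $A$ is $\lesssim w+1/(uA)$.*

*Proof:* First consider success through a busy helper. Order the busy helpers by distance from the origin. The $n$th stores the typical user's file with conditional probability at most $w$. By (4), its link succeeds with probability at most $(1+\gamma_0)^{-(n-1)}$. The total is at most $w(1+1/\gamma_0)$.

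Otherwise, the user is the only user of its helper. Consider all users in $D_A$ that are alone at their helpers and have link area larger than $A$. Order their link lengths as $r_1\le r_2\le\cdots$. Their helpers are distinct and active. For $i<n$, the helper of user $i$ is within $r_i+2\sqrt{A/\pi}\le3r_n$ of user $n$. By (4), the expected number of these users that succeed is at most

$$
\sum_{n\ge1}(1+\gamma_03^{-\alpha})^{-(n-1)}=1+3^\alpha/\gamma_0.
$$

By the Mecke formula and stationarity, this expected number is $uA$ times the corresponding probability for the typical user. ∎

For lower bounds on $P_{\rm off}$ we use three facts.

- The helpers made busy by files of total popularity $W$ have intensity at most $\min(1,uW)$. This follows by mass transport, since each user selects at most one helper.
- An MBS lies within distance $s\sqrt{a/\pi}$ of the origin with probability at most $\zeta a$.
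- Let $I$ be the interference from a stationary set of transmitters with intensity $\Lambda$ and relative power $P$. Subadditivity and concavity of $\min(1,\cdot)$, followed by Campbell's formula, give

$$
\mathbb E\min\{1,\gamma_0(a/\pi)^\nu I\}\le\Lambda\int\min\{1,\gamma_0P(a/\pi)^\nu|x|^{-\alpha}\}\,dx\lesssim\Lambda P^{2/\alpha}a. \tag{5}
$$

For the macro tier, the right side of (5) is at most $\zeta a$.

**Lemma 2.** *Consider an independent placement in which the files with $q_f>0$ have total popularity $W_0$. A request for such a file $f$ succeeds with probability*

$$
\gtrsim\frac{q_f}{q_f+\min(1,uW_0)+\zeta}.
$$

*Proof:* Apply the Mecke formula to the serving helper. Inserting a helper at $x$ can only remove users from other helpers. Hence the interference on its link is at most the total interference $I$ before the insertion.

Put $a=\pi|x|^2$. The inserted helper serves the typical user if no $f$-helper is closer and no MBS is within $s|x|$. It then succeeds with conditional probability at least $e^{-\gamma_0|x|^\alpha I}\ge1-\min(1,\gamma_0|x|^\alpha I)$. By a union bound and the three facts, the success probability is at least

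$$
q_f\int_0^\infty\big[1-q_fa-C(\min(1,uW_0)+\zeta)a\big]_+\,da.
$$

Evaluating the integral proves the lemma. ∎

Now (3) and Lemma 1 with $A=k$ give, for every placement,

$$
P_{\rm off}\lesssim wk^{1-\delta}+w+\frac1{uk}\lesssim wk^{1-\delta}.
$$

For $\mathsf U_K$ with $K\in[k/2,k]$, we have $q_f=1/K$, $W_0\asymp wK^{1-\delta}$ and $uW_0+\zeta\lesssim1/K$. Lemma 2 gives $P_{\rm off}\gtrsim wK^{1-\delta}$, which proves Proposition 1.

## Appendix B: Proof of Proposition 2

We begin with a bound on the interference forced by stored files. It is also used in Appendix D.

For $A>0$, put $r_A=\sqrt{A/\pi}$. Let $\mathcal E_A$ be the event that no MBS lies within $2(1+s)r_A$ of the origin. Then $\mathbb P(\mathcal E_A^c)\lesssim\zeta A$.

**Lemma 3.** *Let $uwA\le1$. For any placement, fix a realization of the BSs and caches in $\mathcal E_A$. Suppose that each file $g$ in some set has a number $z_g>0$ and a region $U_g\subset D_{4A}$ with $|U_g|\le A$. Suppose also that, for every $y\in U_g$, the $g$-helper nearest to $y$ lies in $D_{9z_g}$ and within $2r_A$ of $y$. Then a helper link of area $a$ to the origin succeeds with conditional probability at most*

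$$
2\exp\Big(-c\,u\sum_gp_g|U_g|\min\{1,(a/z_g)^\nu\}\Big).
$$

*Proof:* On $\mathcal E_A$, every user in $U_g$ that requests $g$ associates with a helper. For each helper $x$, define

$$
m(x)=\sum_gp_g\,\big|\{y\in U_g:\ x\text{ is the }g\text{-helper nearest to }y\}\big|.
$$

A cache has popularity at most $w$, so $um(x)\le uwA\le1$.

Different helpers serve disjoint sets of location–request pairs, so they are busy independently. Helper $x$ is busy with probability at least $1-e^{-um(x)}\ge um(x)/2$. Put $\kappa(x)=\gamma_0/(\gamma_0+(\pi|x|^2/a)^\nu)$. Averaging (4) over the users bounds the success probability by

$$
\exp\Big(-\frac u2\sum_{x\ne x_0}m(x)\kappa(x)\Big),
$$

where $x_0$ is the serving helper. Including $x_0$ in the sum costs a factor at most $e^{1/2}<2$. Finally, $\kappa(x)\gtrsim\min\{1,(a/z_g)^\nu\}$ on $D_{9z_g}$. ∎

Put $X=k_{\max}/k_{\min}\le R$, and define

$$
K_*=k_{\max}X^{-\eta},\qquad a_*=k_{\min}X^{-\eta}.
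$$

Then $1\le a_*\le k_{\min}\le K_*$, and

$$
a_*K_*^{1-\delta}=k_{\min}^{2-\delta},\qquad \Big(\frac{K_*}{k_{\max}}\Big)^{1-\delta}=\Big(\frac{a_*}{k_{\min}}\Big)^{1-\delta}=R^{-\eta^2}. \tag{6}
$$

**Upper bound on $\rho_{\rm ind}$.** Let $K=\lfloor K_*\rfloor$. Each helper stores bundle $j\le K$ with probability

$$
Q_j=\eta\left(\frac1K+\frac{a_*^{1-\delta}}{(a_*+j)^{2-\delta}}\right),
$$

and is otherwise empty. These probabilities sum to at most $\eta(1+1/(1-\delta))=1$. We have $uW_0\asymp K_*^{1-\delta}/k^{2-\delta}$ and $\zeta\lesssim Q_j$.

If $k\ge K_*$, then $uW_0\lesssim1/K\lesssim Q_j$ for every $j\le K$. Lemma 2 gives $P_{\rm off}\gtrsim wK_*^{1-\delta}\ge wk^{1-\delta}R^{-\eta^2}$.

If $k<K_*$, put $J=a_*k/k_{\min}\in[a_*,K_*]$. For $j\le J$, (6) gives

$$
Q_j\gtrsim\frac{a_*^{1-\delta}}{J^{2-\delta}}=\frac{K_*^{1-\delta}}{k^{2-\delta}}.
$$

Lemma 2 then gives $P_{\rm off}\gtrsim wJ^{1-\delta}=wk^{1-\delta}R^{-\eta^2}$. By Proposition 1, $\rho_{\rm ind}\lesssim R^{\eta^2}$.

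**Lower bound on $\rho_{\rm ind}$.** Fix an independent placement, and put

$$
A=Rk_{\max},\qquad W=\sum_fp_f\min(1,q_fA).
$$

Since $\mathbb EH(A)\le W$, Lemma 1 and (A2) give $P_{\rm off}(\Pi,k_{\max})\lesssim W+wk_{\max}^{1-\delta}/R$. If $W\le wK_*^{1-\delta}$, the claim follows from (6).

Assume therefore that $W>wK_*^{1-\delta}$, and let $u$ be the peak load. By (6) and (A2),

$$
uWa_*\ge1,\qquad uwA\le R^{-6},\qquad \zeta A\le R^{-6}. \tag{7}
$$

Fix $a\in[a_*,A]$, and put $b_f=\min\{A,\max(a,1/q_f)\}$. Checking the three possible values of $b_f$ gives

$$
q_f(b_f-a)\le1,\qquad b_f\min(1,q_fa)=a\min(1,q_fA).
$$

Let $E_f$ be the event that there is an $f$-helper in $D_a$ and none in $D_{b_f}\setminus D_a$. Define $M(a)=\sum_fp_fb_f\mathbf 1_{E_f}$. Then

$$
\mathbb P(E_f)=(1-e^{-q_fa})e^{-q_f(b_f-a)}\ge\tfrac15\min(1,q_fa),
$$

so $\mathbb EM(a)\ge aW/5$.

We use the Poincaré inequality for Poisson processes [12, Ch. 18]. It states that a square-integrable functional $M$ satisfies $\operatorname{Var}M\le\mathbb E\int(\nabla_zM)^2\,dz$. Here $\nabla_zM$ is the change caused by adding a point $z$, which in our case is a helper with its cache, and $dz$ is the intensity measure.

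An added $f$-helper can create $E_f$ only if it falls in $D_a$ and that disc had no $f$-helper. It can destroy $E_f$ only if it falls in the annulus and $D_a$ had an $f$-helper. Hence

$$
\mathbb E\int|\nabla_z\mathbf 1_{E_f}|\,dz\le q_fae^{-q_fa}+q_f(b_f-a)(1-e^{-q_fa})\le2\min(1,q_fa).
$$

Also $|\nabla_zM(a)|\le wA$, so $\operatorname{Var}M(a)\le2wA\,aW$. By Chebyshev's inequality and (7),

$$
\mathbb P\big(M(a)<aW/10\big)\lesssim\frac{wA}{aW}\le R^{-6}\frac{a_*}{a}.
$$

Let $\mathcal G$ be the event that $\mathcal E_A$ holds and that $M(a)\ge aW/10$ for all $a=2^ia_*\le A$ with $i\ge0$. A union bound gives $\mathbb P(\mathcal G^c)\lesssim R^{-6}$.

On $E_f$, Lemma 3 applies with $U_f=D_{b_f/16}$ and $z_f=a$. To check this, let $r$ and $r'$ be the radii of $D_a$ and $D_{b_f}$. A point of $U_f$ has an $f$-helper within $r+r'/4\le2r_A$. If $r'\le2r$, its nearest $f$-helper is therefore within $2r$ of the origin. If $r'>2r$, then $r+r'/4<3r'/4$, so its nearest $f$-helper lies in $D_a$.

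Thus, on $\mathcal G$, a link with area in $(2^ia_*,2^{i+1}a_*]\cap(0,A]$ succeeds with probability at most $2e^{-c2^i}$. We use (3) for these links and for shorter ones, the Cauchy–Schwarz inequality on $\mathcal G^c$, and Lemma 1 for areas above $A$. This gives

$$
P_{\rm off}(\Pi,k_{\min})\lesssim wa_*^{1-\delta}\Big(1+\sum_{i\ge0}2^{i(1-\delta)}e^{-c2^i}\Big)+wA^{1-\delta}R^{-3}+w+\frac1{uA}.
$$

Since $Rk_{\min}\le A\le R^2k_{\min}$, each of the last three terms is at most $wk_{\min}^{1-\delta}/R$. By (6), the total is $\lesssim wk_{\min}^{1-\delta}R^{-\eta^2}$. This proves Proposition 2.

## Appendix C: Proof of Proposition 3

There are at most $L$ powers of two in $(k_{\min}/2,k_{\max}]$. Choose one of them, $K$, uniformly and use $\mathsf U_K$. For every $k$ in the range, $K\in(k/2,k]$ with probability at least $1/L$. Proposition 1 gives $\rho_{\rm all}\lesssim L\asymp\log R$.

Now let $\alpha>4-2\delta$, which means $\nu-1>1-\delta$. It suffices to show that, at each scale $k$, one of the two mixed placements achieves $P_{\rm off}\gtrsim\theta^\eta wk^{1-\delta}$.

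If $t(k)<2$, then $\theta^\eta wk^{1-\delta}\lesssim w$, and $\mathsf U_1$ suffices by Lemma 2.

Otherwise, there is a level $j$ with $t(k)/2<2^j\le t(k)$. Fix a file $f$ of level $j$, and put

$$
a=2\pi2^j/\theta,\qquad y=uw\,2^{j(2-\delta)}/\theta.
$$

By (2) and (A1),

$$
y\le c_1^{2-\delta}\le c_1,\qquad \zeta a\le2\pi c_1\zeta k\theta^{-\eta}\le Cc_1. \tag{8}
$$

In (8) and the next three steps, the constants do not depend on $c_1$.

**The file is usually nearby.** The level-$j$ cell containing the origin lies in $D_a$. Let $F$ be the fraction of its site that is not covered by sites of other levels. Then $\mathbb EF\ge1-L\theta=19/20$. Given the grids, the number of $f$-helpers in this site is Poisson with mean $2F$. By concavity,

$$
\mathbb P(a_f\le a)\ge\mathbb E(1-e^{-2F})\ge(1-e^{-2})\,\mathbb EF\ge4/5.
$$

**Lower levels and MBSs interfere little.** By (1), the busy helpers of levels at most $j$ have intensity $\lesssim uw2^{j(1-\delta)}$. Their contribution to (5) is $\lesssim y$. The contribution of the MBSs to (5), and the probability that one lies within $s\sqrt{a/\pi}$, are both $\lesssim\zeta a$.

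**Higher levels are usually far away.** Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)(\nu-1)>1-\delta$. For each level $i>j$, define

$$
d_i^2=c_2\,2^{-\varepsilon(i-j)}\,2^i/\theta,\qquad c_2=(2^\varepsilon-1)/80.
$$

Let $\mathcal B$ be the event that, for some $i>j$, a level-$i$ site comes within $d_i$ of the origin. Then

$$
\mathbb P(\mathcal B)\le\sum_{i>j}(2^{i/2}+2d_i)^2\frac{\theta}{2^i}\le2L\theta+\frac{8c_2}{2^\varepsilon-1}=\frac15.
$$

Outside $\mathcal B$, all level-$i$ interference comes from beyond distance $d_i$. The busy helpers of that level have intensity $\lesssim uw2^{i(1-\delta)}$. Campbell's formula bounds the interference $I_{>j}$ of the higher levels by

$$
a^\nu\,\mathbb E[I_{>j}\mathbf 1_{\mathcal B^c}]\lesssim a^\nu\sum_{i>j}uw2^{i(1-\delta)}d_i^{2-\alpha}\lesssim y\sum_{m\ge1}2^{m[1-\delta-(1-\varepsilon)(\nu-1)]}\lesssim y.
$$

Combining the three steps with $e^{-x}\ge1-\min(1,x)$, a request for $f$ succeeds with probability at least

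$$
\tfrac45-\tfrac15-C(y+\zeta a).
$$

By (8), this is at least $1/2$ when $c_1$ is a sufficiently small constant. By (1), level $j$ has popularity $\gtrsim w2^{j(1-\delta)}\gtrsim\theta^\eta wk^{1-\delta}$. This proves Proposition 3.

## Appendix D: Proof of Proposition 4

Fix any placement. We bound its relative performance integrated over $\log k$. With $X=k_{\max}/k_{\min}$, put

$$
k_0=k_{\min}X^{1/2},\qquad A=k_0X^{(1-\delta)/4}.
$$

Then $A\le k_0^{2-\delta}$, $A^2/k_0\le k_{\max}$ and $\log(A/k_0)=(\eta/4)\log R$. Hence, for all $k\in[k_0,A]$,

$$
uwA\le1,\qquad \zeta A\le k_0/A. \tag{9}
$$

**Step 1: the storage constraint.** Let $\mathcal F=\{f:k_0<a_f\le A\}$. For an $f$-helper $x$, let $V_f(x)$ be its Voronoi cell among the $f$-helpers, intersected with the disc of radius $r_A$ around $x$. For $f\in\mathcal F$, define

$$
b_f=\max\{a_f,|V_f(x_f)|\}\le A,\qquad\text{and put}\qquad T=\frac1{N_c}\sum_{f\in\mathcal F}\frac1{\sqrt{a_fb_f}}.
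$$

We claim that $\mathbb ET\le2$. If $f\in\mathcal F$, the origin lies in $V_f(x_f)$. Let $\Lambda_f$ be the intensity of the $f$-helpers and $\mathbb E_f^0$ their Palm expectation. The refined Campbell formula gives

$$
\mathbb E\frac{\mathbf 1\{f\in\mathcal F\}}{\sqrt{a_fb_f}}\le\Lambda_f\,\mathbb E_f^0\left[\frac1{\sqrt{|V_f(0)|}}\int_{V_f(0)}\frac{dy}{\sqrt{\pi|y|^2}}\right]\le2\Lambda_f.
$$

The last inequality holds because, among sets of area $v$, the integral is largest for $D_v$, where it equals $2\sqrt v$. The claim follows from $\sum_f\Lambda_f\le N_c$.

**Step 2: integration over the load.** For $g\in\mathcal F$, let $U_g$ be whichever of $D_{a_g}$ and $V_g(x_g)$ has the larger area, so that $|U_g|=b_g$. Both sets lie in $D_{4A}$. A point of $D_{a_g}$ has its nearest $g$-helper within $2|x_g|\le2r_A$ of itself, hence in $D_{9a_g}$. A point of $V_g(x_g)$ has $x_g$ as its nearest $g$-helper, at distance at most $r_A$.

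Lemma 3 therefore applies with $z_g=a_g$. On $\mathcal E_A$, a request for $f\in\mathcal F$ succeeds with probability at most $2\exp(-cG_f/k^{2-\delta})$, where

$$
G_f=\sum_{g\in\mathcal F}\frac{p_g}{w}\,b_g\min\{1,(a_f/a_g)^\nu\}.
$$

The quantity $G_f$ does not depend on the load.

There are three other ways to succeed.

- Links of area at most $k_0$ contribute $\lesssim wk_0^{1-\delta}$, by (3).
- Links of area above $A$ contribute $\lesssim w+1/(uA)$, by Lemma 1.
- Links of area at most $A$ on $\mathcal E_A^c$ contribute $\lesssim wA^{1-\delta}\zeta A\le wk_0^{1-\delta}$. This uses (3), (9), and the independence of $n(A)$ from the MBSs.

Consequently, for $k\in[k_0,A]$,

$$
\frac{P_{\rm off}(\Pi,k)}{wk^{1-\delta}}\lesssim\Big(\frac{k_0}k\Big)^{1-\delta}+\frac kA+\mathbb E\sum_{f\in\mathcal F}\frac{p_f}w\,\frac{e^{-cG_f/k^{2-\delta}}}{k^{1-\delta}}.
$$

By Proposition 1, the left side is $\gtrsim1/\rho(\Pi)$. Integrate against $dk/k$ over $[k_0,A]$, and use

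$$
\int_0^\infty\frac{e^{-cG/k^{2-\delta}}}{k^{1-\delta}}\,\frac{dk}k=\frac{\Gamma(\eta)}{2-\delta}(cG)^{-\eta}.
$$

The result is

$$
\frac{\log R}{\rho(\Pi)}\lesssim1+\mathbb EZ,\qquad Z=\sum_{f\in\mathcal F}\frac{p_f}w\,G_f^{-\eta}. \tag{10}
$$

**Step 3: a deterministic bound on $Z$.** Let $\mathcal F_i=\{f\in\mathcal F:2^i<a_f\le2^{i+1}\}$. At most $\ell=\log_2(A/k_0)+2\lesssim\log R$ of these classes are nonempty, and sums over $i$ below run over the nonempty ones. Define

$$
\omega_i=2^{-i(1-\delta)}\sum_{f\in\mathcal F_i}\frac{p_f}w,\qquad \varphi_i=2^{-i(2-\delta)}\sum_{f\in\mathcal F_i}\frac{p_fb_f}w,\qquad T_i=\frac1{N_c}\sum_{f\in\mathcal F_i}\frac1{\sqrt{a_fb_f}}.
$$

These measure the popularity of class $i$, the traffic it attracts, and the storage it uses. Put $\psi_i=T_i^{1-\delta}$. Since $b_f>2^i$ on $\mathcal F_i$, we have $\omega_i\le\varphi_i$.

For any $\tau>0$, at most $N_cT_i2^i\sqrt{2\tau}$ files of $\mathcal F_i$ have $b_f\le\tau2^i$. By (1), they contribute $\lesssim\psi_i\tau^{(1-\delta)/2}$ to $\omega_i$. The other files contribute at most $\varphi_i/\tau$. Taking $\tau=(\varphi_i/\psi_i)^{2/(3-\delta)}$ gives

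$$
\omega_i\lesssim\min\{\varphi_i,\ \varphi_i^{\mu}\psi_i^{1-\mu}\},\qquad \mu=\frac{1-\delta}{3-\delta}<\eta. \tag{11}
$$

Put $\Delta=2-\delta-\nu$ and $S_i=\sum_{l\ge i}2^{(l-i)\Delta}\varphi_l$. For $f\in\mathcal F_i$, keeping only the classes $l\ge i$ in $G_f$ gives $G_f\gtrsim2^{i(2-\delta)}S_i$. Therefore

$$
Z\lesssim\sum_i\omega_iS_i^{-\eta}. \tag{12}
$$

*Any $\alpha>2$.* Since $\mu<\eta<1$, (11) implies $\omega_i\lesssim\varphi_i^\eta\psi_i^{1-\eta}=\varphi_i^\eta T_i^\eta$. Using $S_i\ge\varphi_i$ and concavity,

$$
Z\lesssim\sum_iT_i^\eta\le\ell^{1-\eta}T^\eta. \tag{13}
$$

*The case $\alpha\le4-2\delta$.* Here $\Delta\ge0$. For $m\in\mathbb Z$, let $J_m=\{i:2^m<S_i\le2^{m+1}\}$. For nonempty $J_m$,

$$
\sum_{i\in J_m}\varphi_i\le S_{\min J_m}\le2^{m+1}.
$$

If $\Delta=0$, put $n=\ell$. If $\Delta>0$, put $n=1+1/\Delta$. In both cases $|J_m|\le n$; for $\Delta>0$ this follows from $S_i\ge2^{(l-i)\Delta}S_l$ for $l>i$.

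By concavity, $\sum_{i\in J_m}\psi_i\le Y:=n^\delta T^{1-\delta}$. Applying (11) and Hölder's inequality within each $J_m$, we obtain from (12)

$$
Z\lesssim\sum_{m\in\mathbb Z}2^{-m\eta}\min\{2^m,\ 2^{m\mu}Y^{1-\mu}\}\lesssim Y^{1-\eta}=n^{1-2\eta}T^\eta. \tag{14}
$$

The series decays geometrically on both sides of $2^m=Y$, because $\mu<\eta<1$.

**Step 4: taking expectations.** By Step 1 and Jensen's inequality, $\mathbb ET^\eta\le2^\eta$. Thus (13) and (14) give

$$
\mathbb EZ\lesssim\begin{cases}(\log R)^{1-\eta},&\alpha>4-2\delta,\\ (\log R)^{1-2\eta},&\alpha=4-2\delta,\\ 1,&\alpha<4-2\delta.\end{cases}
$$

Substituting into (10) proves Proposition 4.
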